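\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ub}{\underline{b}}
\newcommand{\ob}{\overline{b}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
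\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Degenerate Nonlinear Diffusions]{A Class of Degenerate Nonlinear Diffusions \\ with the Strong Feller Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study multidimensional diffusions with uncertain drift and uncertain volatility where the noise acts on one block of coordinates only, whereas the drift may be uncertain in all of them. The coefficients are continuous and of linear growth, and the uncertainty sets are compact and convex. We assume ellipticity in the noisy block, together with an anisotropic continuity condition and a monotonicity condition on the Hamiltonian of the other blocks. Then the associated sublinear semigroup maps bounded Borel functions to functions that are locally H\"older continuous, of every order below one, for the Kolmogorov distance. This smoothing can occur although no constant control gives a hypoelliptic diffusion. On the other hand, H\"ormander's condition for all constant controls does not imply smoothing. For a class of planar kinetic models we characterize the strong Feller property.
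\end{abstract}

\maketitle

\section{Introduction}
A \emph{nonlinear diffusion} describes a continuous process whose drift and diffusion matrix at the state \(x\) are only known to belong to a set \(\Theta(x)\). If \(\cR(x)\) denotes the semimartingale laws that start at \(x\) and respect this constraint, the worst case expectations
\[
T_t(\psi)(x) := \sup_{P \in \cR(x)} E^P\big[\psi(X_t)\big], \qquad t \in \bR_+,\ x \in \bR^d,
\]
form a sublinear semigroup. We say that it has the \emph{strong Feller property} if \(T_t(\psi)\) is continuous for all \(t>0\) and all bounded Borel functions \(\psi\).

Criens and Niemann \cite{CN} proved that \(T_t\), \(t>0\), maps bounded upper semicontinuous functions to uniformly continuous ones, provided the coefficients are bounded and continuous, the sets \(\Theta(x)\) are convex, and the volatility is certain and uniformly elliptic. As in their one-dimensional work \cite{CN1}, they select an optimal strong Markov family and show that every such selection is strong Feller. The elliptic case has since been developed much further by means of Krylov--Safonov estimates. Criens \cite{Cri} obtained H\"older continuity for semicontinuous data, allowing controlled volatility, measurable coefficients and unbounded integrable drift, and Zhao and Zhao \cite{ZZ} treated bounded Borel data for elliptic \(G\)-SDEs.

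The purpose of this note is to remove the ellipticity. We split the state into blocks \(x = (x_1, \dots, x_n)\) and consider
\begin{equation} \label{eq: system}
dX^1_t = b_1(f_t, g_t, X_t)\,dt + \sqrt{a(g_t, X_t)}\,dW_t, \qquad dX^k_t = b_k(f_t, g_t, X_t)\,dt, \quad k = 2, \dots, n,
\end{equation}
with unknown parameter processes \(f\) and \(g\). Thus the uncertainty also affects the coordinates without noise, and in particular the mechanism that carries the noise to them. Our hypothesis on these coordinates (Condition~\ref{cond: main}) is expressed through the Hamiltonian
\begin{equation} \label{eq: H}
H(g, x, p) := \max_{f} \sum_{k = 2}^n \la p_k, b_k(f, g, x) \ra.
\end{equation}
Apart from an anisotropic continuity requirement, it asks that \(H\) can be increased at a rate of order \(\|p_k\|\) by moving \(x_{k-1}\) in a direction determined by \(p_k\). If, in addition, \(a\) is elliptic on the first block, the coefficients are continuous and of linear growth and \(\Theta\) has compact convex values, then Theorem~\ref{thm: main} gives, for every \(\alpha \in (0,1)\) and every bounded Borel function \(\psi\),
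\[
|T_t(\psi)(x) - T_t(\psi)(y)| \leq \frac{C \|\psi\|_\infty}{(t \wedge 1)^{\alpha/2}} \max_{1 \leq k \leq n} \|x_k - y_k\|^{\alpha/(2k-1)}.
\]
The estimate is local, and it is global when the hypotheses hold globally. The setting of \cite{CN} belongs to the case \(n = 1\), where the assumptions on \(H\) are void, and Corollary~\ref{coro: PDE} contains the main theorem of that paper.

For \(n \geq 2\) the smoothing is in general not inherited from the underlying linear diffusions. For instance, our theorem applies to
\[
\partial_t V = \tfrac12 \partial_{x_1}^2 V + (2 + \tanh x_1) \|\nabla_{x_2} V\|, \qquad (x_1, x_2) \in \bR \times \bR^m, \quad m \geq 2,
\]
although no constant control yields a hypoelliptic operator, and although there are Markov selections without the strong Feller property (Example~\ref{ex: ball}). Conversely, smoothing may fail even if H\"ormander's condition holds for all constant controls and all their mixtures (Example~\ref{ex: Hormander}). For a class of planar kinetic models with \(C^1\) drift bounds, Theorem~\ref{thm: plane} gives a condition on the Hamiltonian that is necessary and sufficient.

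Let us comment on related work for degenerate noise. The closest result on sublinear semigroups that we know of is due to Huang and Yang \cite{HY}. Following Song's treatment of the elliptic case \cite{Song}, they prove Harnack and gradient estimates for stochastic Hamiltonian systems driven by \(G\)-Brownian motion, where the equation for the noise-free component is linear and certain. The recent Aleksandrov and Krylov--Safonov type estimates for kinetic equations \cite{HZ, Letal} also concern a fixed transport operator. In our setting there can be no H\"older estimate that is valid for all linear equations of the family, again by Example~\ref{ex: ball}. Without uncertainty, chains of the form \eqref{eq: system} were studied by Delarue and Menozzi \cite{DM} and by Chaudru de Raynal and Menozzi \cite{CM}, and the H\"older thresholds that appear below were found in \cite{CM}. A different regularizing mechanism, for first order equations with superlinear Hamiltonians associated to linear control systems, is the subject of \cite{GM}. We stress that our coefficients are continuous, so we do not recover the results for measurable coefficients mentioned above, and that we claim novelty only for \(n \geq 2\).

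The proof is a coupling in which a second process pursues an arbitrary admissible one, choosing both its control and the correlation of the noises. Deriving regularity from a concave function of the distance between two copies goes back to Lindvall and Rogers \cite{LR} and Ishii and Lions \cite{IL}, see also \cite{PW}. Adapted couplings of Brownian motion together with its iterated time integrals were constructed in \cite{BCK, KP}, see also \cite{BK}. Our main step is the construction of a homogeneous Lyapunov function that works against every choice of the uncertain drift. It adapts the technique of adding an integrator from deterministic control theory \cite{CP}.

\section{Main Result}
\subsection{The Setting}
Fix \(n, d_1, \dots, d_n \in \mathbb{N}\), set \(d := d_1 + \dots + d_n\) and write \(x = (x_1, \dots, x_n) \in \bR^d\) with \(x_k \in \bR^{d_k}\). Let \(\iota_k \colon \bR^{d_k} \to \bR^d\) be the embedding of the \(k\)-th block and let \(\nabla_k\) be the gradient in \(x_k\). Vectors carry the Euclidean norm and matrices the operator norm, and \(\hat q := q/\|q\|\) for \(q \neq 0\). The \emph{Kolmogorov distance} of \(x\) and \(y\) is \(\rho(x - y)\), where
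\[
\rho(z) := \max_{1 \leq k \leq n} \|z_k\|^{1/(2k-1)}.
\]
An element of \(\mathbb{S}^{d_1}_+\), the set of symmetric positive semidefinite \(d_1 \times d_1\) matrices, is regarded as a \(d \times d\) matrix by filling all other blocks with zeros. Given nonempty metric spaces \(F, G\) and maps \(b \colon F \times G \times \bR^d \to \bR^d\) and \(a \colon G \times \bR^d \to \mathbb{S}^{d_1}_+\), we put
\[
\Theta(x) := \big\{ (b(f, g, x), a(g, x)) \colon f \in F,\ g \in G \big\}.
\]
The volatility is certain if \(G\) is a singleton. If \(F\) is a singleton, drift and volatility depend on one common parameter.

\begin{condition} \label{cond: basic}
\quad
\begin{enumerate}
\item[\textup{(i)}] \(F\) and \(G\) are compact.
\item[\textup{(ii)}] \(b\) and \(a\) are continuous, and \(\|b(f,g,x)\|^2 + \|a(g,x)\| \leq \C (1 + \|x\|^2)\) for some constant \(\C > 0\).
\item[\textup{(iii)}] \(\Theta(x)\) is convex for every \(x \in \bR^d\).
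\end{enumerate}
\end{condition}

By an \emph{It\^o process} we mean a continuous semimartingale \(Y\), on some stochastic basis, whose characteristics have the form \((\int_0^\cdot \beta_t\, dt, \int_0^\cdot c_t\, dt)\). It is \emph{admissible} if \((\beta_t, c_t) \in \Theta(Y_t)\) holds \(dt \otimes dP\)-a.e. Let \(\Omega := C(\bR_+; \bR^d)\) be equipped with the local uniform topology, the coordinate process \(X = (X^1, \dots, X^n)\), its filtration, and the shifts \(\theta_t(\omega) := \omega(t + \cdot\,)\). We write \(\cR(x)\) for the set of laws on \(\Omega\) under which \(X\) is admissible and \(X_0 = x\).

\begin{remark} \label{rem: repr}
Under Condition~\ref{cond: basic}, Skorokhod's existence theorem provides an element of \(\cR(x)\) for every constant control \((f,g)\). By Filippov's implicit function lemma and the representation theorem for continuous local martingales, every admissible process solves \eqref{eq: system} for some predictable processes \(f, g\) and a Brownian motion, possibly on an extension of its stochastic basis.
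\end{remark}

\subsection{The Sublinear Semigroup}
For a bounded upper semianalytic function \(\psi \colon \bR^d \to \bR\), in particular for a bounded Borel function, we set
\[
T_t(\psi)(x) := \sup_{P \in \cR(x)} E^P \big[\psi(X_t)\big], \qquad \osc(\psi) := \sup \psi - \inf \psi.
\]
Under Condition~\ref{cond: basic} the graph of \(\Theta\) is closed. The dynamic programming principle then shows that \(T_t(\psi)\) is upper semianalytic and that
\begin{equation} \label{eq: semigroup}
T_{s + t}(\psi) = T_s(T_t(\psi)), \qquad s, t \in \bR_+,
\end{equation}
see \cite{ET, NvH} and \cite[Lemma~4.32, Remark~4.33]{Hol}. We use this fact only in Corollary~\ref{coro: PDE}.

\subsection{The Strong Feller Property}
Let \(H \colon G \times \bR^d \times \bR^d \to \bR\) be given by \eqref{eq: H}, the maximum being taken over \(F\). The following condition refers to an open set \(U \subset \bR^d\).

\begin{condition} \label{cond: main}
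There are a constant \(L \geq 1\), a nondecreasing function \(\mu \colon [0,1] \to \bR_+\) with \(\mu(0+) = 0\) and, for \(k = 2, \dots, n\), a continuous map \(v_k\) from the unit sphere of \(\bR^{d_k}\) to that of \(\bR^{d_{k-1}}\) such that, with
\[
\err(p, r) := \mu(r) \sum_{j = 2}^n \|p_j\|\, r^{2j-3},
\]
the following hold for all \(f, f' \in F\), \(g \in G\), \(p \in \bR^d\) and \(x, y \in U\) with \(r := \rho(x - y) \leq 1\).
\begin{enumerate}
\item[\textup{(i)}] \(a(g,x) \geq I/L\) on \(\bR^{d_1}\), \(\|a(g,x) - a(g,y)\| \leq \mu(r)\) and \(\|b_1(f,g,x) - b_1(f',g,y)\| \leq L\).
\item[\textup{(ii)}] \(H(g,x,p) - H(g,y,p) \leq L \sum_{k=2}^n \|p_k\| \|x_{k-1} - y_{k-1}\| + \err(p,r)\).
\item[\textup{(iii)}] If \(k \geq 2\), \(p_k \neq 0\) and \(x - y = s\, \iota_{k-1} v_k(\hat p_k)\) with \(s \geq 0\), then
\[
H(g,x,p) - H(g,y,p) \geq s \|p_k\|/L - \err(p,r).
\]
\end{enumerate}
\end{condition}

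We say that Condition~\ref{cond: main} holds \emph{near} a point if it holds on some open neighborhood of this point.

\begin{remark} \label{rem: two}
Under Condition~\ref{cond: basic}, part (i) holds near every point as soon as \(a\) is positive definite on \(\bR^{d_1}\). Part (iii) replaces H\"ormander's condition. To illustrate it, let \(n = 2\), let \(G\) be a singleton and suppose that \(\nabla_1 H\) exists and is continuous. If
\[
\nabla_1 H(x^0, p) \neq 0 \quad \text{whenever } p_2 \neq 0,
\]
then (iii) holds near \(x^0\), with \(v_2(\hat p_2)\) the direction of this gradient. No relation between \(d_1\) and \(d_2\) is required.
\end{remark}

The following theorem is our main result. Its proof is given in Section~\ref{sec: proof}.

\begin{theorem} \label{thm: main}
Suppose that Condition~\ref{cond: basic} holds, let \(\alpha \in (0,1)\) and assume one of the following:
\begin{enumerate}
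\item[\textup{(a)}] \(K \subset \bR^d\) is compact and Condition~\ref{cond: main} holds near every point of \(K\);
\item[\textup{(b)}] \(K = \bR^d\) and Condition~\ref{cond: main} holds on \(\bR^d\).
\end{enumerate}
Then there is a constant \(C\) such that, for all \(t > 0\), \(x, y \in K\) and \(P \in \cR(x)\), some \(Q \in \cR(y)\) satisfies
\begin{equation} \label{eq: TV}
\sup_{A \in \mathcal{B}(\Omega)} \big| P(\theta_t \in A) - Q(\theta_t \in A) \big| \leq C \Big( \frac{\rho(x-y)}{\sqrt{t \wedge 1}} \Big)^{\alpha}.
\end{equation}
In particular, for every bounded upper semianalytic function \(\psi\),
\begin{equation} \label{eq: Holder}
|T_t(\psi)(x) - T_t(\psi)(y)| \leq C \osc(\psi) \Big( \frac{\rho(x-y)}{\sqrt{t \wedge 1}} \Big)^{\alpha}, \qquad t > 0,\ x, y \in K.
\end{equation}
\end{theorem}

Condition~\ref{cond: main} can be checked on the coefficients by a rank criterion, which is a version under uncertainty of the assumptions in \cite{CM, DM}. We write \(D_{k-1}\) for the Jacobian in \(x_{k-1}\).

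\begin{proposition}[Rank Criterion] \label{prop: rank}
Suppose that Condition~\ref{cond: basic} holds, that \(a\) is everywhere positive definite on \(\bR^{d_1}\) and that, for \(k = 2, \dots, n\),
\begin{enumerate}
\item[\textup{(a)}] \(b_k\) does not depend on \(x_1, \dots, x_{k-2}\), and \(D_{k-1} b_k\) exists and is jointly continuous;
\item[\textup{(b)}] for every \(x\), all matrices in \(\mathcal{A}_k(x) := \conv \{D_{k-1} b_k(f,g,x) \colon f \in F, g \in G\}\) have rank \(d_k\);
\item[\textup{(c)}] for \(j \geq k\), \(\|b_k(f,g,x + \iota_j h) - b_k(f,g,x)\| = o(\|h\|^{(2k-3)/(2j-1)})\) as \(h \to 0\), uniformly in \((f,g)\) and locally uniformly in \(x\).
\end{enumerate}
Then Condition~\ref{cond: main} holds near every point.
\end{proposition}

\begin{proof}
Fix \(x^0\). For a unit vector \(\xi \in \bR^{d_k}\), the compact convex set \(\{A^* \xi \colon A \in \mathcal{A}_k(x^0)\}\) depends continuously on \(\xi\) and does not contain zero. Its element \(m(\xi)\) of least norm is therefore continuous and nonzero. With \(v_k(\xi) := m(\xi)/\|m(\xi)\|\), we have \(\la \xi, A v_k(\xi) \ra \geq \|m(\xi)\|\) for all \(A \in \mathcal{A}_k(x^0)\). Hence, if \(U\) is a small product of balls around \(x^0\) and \(L\) is large,
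\[
\la \xi, D_{k-1} b_k(f,g,x) v_k(\xi) \ra \geq 1/L, \qquad \|D_{k-1} b_k(f,g,x)\| \leq L, \qquad x \in U.
\]
As \(\|x_j - y_j\| \leq r^{2j-1}\), changing one block at a time gives
\[
\|b_k(f,g,x) - b_k(f,g,y)\| \leq L \|x_{k-1} - y_{k-1}\| + o(r^{2k-3}),
\]
which implies (ii). In the situation of (iii), passing from \(y\) to \(x\) increases \(\la p_k, b_k \ra\) by at least \(s\|p_k\|/L\), leaves \(b_j\) unchanged for \(j > k\), and changes \(b_j\) by \(o(r^{2j-3})\) for \(2 \leq j < k\). Maximizing over \(f\) gives (iii). For (i), see Remark~\ref{rem: two}.
\end{proof}

The next two examples show that hypoellipticity of the individual diffusions is neither necessary nor sufficient for the strong Feller property. In all three examples \(G\) is a singleton, \(d_1 = 1\), \(a = 1\) and \(b_1 = 0\), so that \(X^1 = x_1 + W\) with a Brownian motion \(W\).

\begin{example} \label{ex: ball}
Let \(n = 2\) and \(d_2 \geq 2\), let \(F\) be the closed unit ball of \(\bR^{d_2}\) and set \(b_2(f,x) := (2 + \tanh x_1) f\). Then \(H(x,p) = (2 + \tanh x_1)\|p_2\|\), and Condition~\ref{cond: main} holds on bounded open sets with \(v_2 \equiv 1\). So \eqref{eq: Holder} holds on every compact set. However, under a constant control \(X^2\) stays on a line. Moreover, the laws of \((x_1 + W, x_2)\) form a strong Markov selection from \(\cR\) that is not strong Feller, and every function of \(x_2\) solves the linear equation for \(f = 0\). Thus the key step of \cite{CN}, that all Markov selections are strong Feller, is false here.
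\end{example}

\begin{example} \label{ex: Hormander}
Let \(n = d = 2\), \(F = [-1,1]\) and \(b_2(f,x) := -(\sin x_1 - f)^2\). Condition~\ref{cond: basic} holds, since \(b_2(F,x)\) is an interval. For each probability measure \(\nu\) on \(F\), the function \(\int b_2(f, \cdot\,)\, \nu(df)\) of \(x_1\) is real analytic and not constant. The corresponding diffusion therefore satisfies the parabolic H\"ormander condition everywhere. Yet \(X^2\) is nonincreasing under each \(P \in \cR(x)\), and \((x_1 + W, x_2)\) is admissible. Consequently, \(T_t(\1_{\{x_2 \geq 0\}}) = \1_{\{x_2 \geq 0\}}\) for all \(t\).
\end{example}

\begin{example}
None of the exponents in Proposition~\ref{prop: rank}~(c) can be lowered. This follows from the Peano type construction that is used in \cite{CM} to disprove uniqueness. Let all blocks be one-dimensional, fix \(2 \leq k \leq j \leq n\) and \(0 < \beta < (2k-3)/(2j-1)\), and set \(\varphi(u) := \sgn(u)|u|^\beta\). Take \(b_k := x_{k-1} + \varphi(x_j)\), and \(b_i := x_{i-1}\) for the other \(i \geq 2\). Let \(\mathcal{I}\) denote integration in time from zero and put \(\ell := j - k + 1\). Under every \(P \in \cR(\iota_j \eps)\),
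\[
X^j = \eps + \mathcal{I}^{j-1} W + \mathcal{I}^{\ell} \varphi(X^j).
\]
We have \(\gamma := \ell/(1 - \beta) < j - 1/2\), and for a suitable \(c > 0\) the function \(w(s) := c s^\gamma\) satisfies \(\mathcal{I}^\ell \varphi(w) = 2w\). For small \(t\), the event \(\{|\mathcal{I}^{j-1} W| \leq w \text{ on } [0,t]\}\) has probability at least \(3/4\). If \(\eps > 0\), then \(X^j > w\) on \([0,t]\) on this event, because at a first time of equality we would get \(X^j \geq \eps - w + 2w\). By symmetry, \(T_t(\1_{\{x_j \geq 0\}})(\iota_j \eps)\) is at least \(3/4\) for \(\eps > 0\) and at most \(1/4\) for \(\eps < 0\).
\end{example}

\subsection{An Application to Degenerate Bellman Equations}
For \(\phi \in C^2(\bR^d; \bR)\), let
\[
\mathcal{G}(x, \phi) := \max_{f \in F,\, g \in G} \Big\{ \la b(f,g,x), \nabla \phi(x) \ra + \tfrac12 \tr \big[ a(g,x) \nabla_1^2 \phi(x) \big] \Big\}.
\]

\begin{corollary} \label{coro: PDE}
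Suppose that Condition~\ref{cond: basic} holds and that Condition~\ref{cond: main} holds near every point. For every bounded upper semianalytic \(\psi\), the function \(V(t,x) := T_t(\psi)(x)\) is a continuous viscosity solution to
\[
\partial_t V(t,x) = \mathcal{G}(x, V(t, \cdot\,)), \qquad (t,x) \in (0, \infty) \times \bR^d.
\]
If, in addition, \(n = 1\), \(b\) and \(a\) are bounded and \(a\) is uniformly elliptic, then \(T_t(\psi)\) is uniformly continuous on \(\bR^d\) for every \(t > 0\).
\end{corollary}

\begin{proof}
Fix \(t_0 > 0\). By \eqref{eq: Holder}, the functions \(V(t, \cdot\,)\), \(t \geq t_0\), are equicontinuous on compact sets, and by \eqref{eq: semigroup},
\[
|V(t + h, x) - V(t,x)| \leq \sup_{P \in \cR(x)} E^P \big[ |V(t, X_h) - V(t,x)| \big].
\]
Since \(\sup_{P \in \cR(x)} E^P[\|X_h - x\|^2] = O(h)\) locally uniformly in \(x\), it follows that \(V\) is jointly continuous. For a smooth \(\phi\) that is bounded together with its derivatives, It\^o's formula yields
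\[
\lim_{h \downarrow 0} \frac{T_h(\phi(t - h, \cdot\,))(x) - \phi(t,x)}{h} = -\partial_t \phi(t,x) + \mathcal{G}(x, \phi(t, \cdot\,)),
\]
where constant controls give the lower bound. If \(\phi\) touches \(V\) from above (below) at \((t,x)\), the quotient is nonnegative (nonpositive) by \eqref{eq: semigroup}. This is the viscosity property.

Under the additional assumptions the equation is uniformly parabolic. By the Krylov--Safonov estimate for continuous viscosity solutions (see \cite{CKS}), some H\"older norm of \(V(t, \cdot\,)\) on a unit ball is then bounded in terms of \(t\), \(d\), \(\|\psi\|_\infty\) and the bounds on \(b\), \(a\) and \(a^{-1}\) only. This proves the last claim.
\end{proof}

\subsection{An Application to Planar Kinetic Models}
The coupling behind Theorem~\ref{thm: main} also applies when Condition~\ref{cond: main} holds only on a set that the process reaches immediately. In the following model this leads to a characterization. Here the velocity \(X^1\) has uncertain drift and volatility, and the position is only known to satisfy \(\ub(X^1) \leq dX^2/dt \leq \ob(X^1)\).

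\begin{theorem} \label{thm: plane}
Let \(n = d = 2\) and \(F = [0,1]\), let \(G \subset \bR \times (0, \infty)\) be nonempty, compact and convex, and let \(\ub \leq \ob\) be \(C^1\) functions on \(\bR\) with bounded derivatives. Set
\[
(b_1(f,g,x), a(g,x)) := g, \qquad b_2(f,g,x) := (1 - f)\, \ub(x_1) + f\, \ob(x_1).
\]
Then the following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] \(T_t(\psi)\) is continuous for all \(t > 0\) and all bounded upper semianalytic \(\psi\).
\item[\textup{(b)}] \(T_t(\psi)\) is continuous for all \(t > 0\) and all bounded upper semicontinuous \(\psi\).
\item[\textup{(c)}] Neither \(\ub\) nor \(\ob\) is constant on any nonempty open interval.
\end{enumerate}
\end{theorem}

Equivalently, (c) says that \(H(g, \cdot\,, p)\) is nowhere locally constant when \(p_2 \neq 0\). The proof is given in Section~\ref{sec: plane}.

\section{Proof of Theorem \ref{thm: main}} \label{sec: proof}
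In this section, Condition~\ref{cond: basic} is in force, Condition~\ref{cond: main} holds on \(U\), and \(\alpha \in (0,1)\) is fixed. We first construct a Lyapunov function for the difference of two copies of the process. Then we define the dynamics of the second copy, and finally we construct the coupling.

For \(k = 2, \dots, n\), \(q \in \bR^{d_k}\) and \(w \in \bR^{d_{k-1}}\), define
\[
h_k(q, w) := \|q\| \Big( L \big\| w + \|w\| v_k(\hat q) \big\| - \|w\|/L \Big) \quad \text{if } q \neq 0, \qquad h_k(0, w) := 0.
\]
These functions will bound the increments of \(H\). They are continuous and positively homogeneous of degree one in each argument, and
\begin{equation} \label{eq: h negative}
h_k(q, -s v_k(\hat q)) = -s\|q\|/L, \qquad q \neq 0,\ s \geq 0.
\end{equation}
On \(E_k := \bR^{d_k} \times \dots \times \bR^{d_n}\) we consider the dilations \(\delta_\lambda z := (\lambda^{2j-1} z_j)_{k \leq j \leq n}\). A map \(\phi\) on \(E_k \setminus \{0\}\) has \emph{degree} \(m\) if \(\phi \circ \delta_\lambda = \lambda^m \phi\) for all \(\lambda > 0\). We set
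\[
\cT_k \phi(z) := \sum_{j = k+1}^n h_j(\nabla_j \phi(z), z_{j-1}).
\]
If a smooth \(\phi\) has degree \(m\), then \(\nabla_j \phi\) has degree \(m - 2j + 1\) and \(\cT_k \phi\) has degree \(m - 2\). We will use twice that, if \(A\) and \(B \geq 0\) are continuous functions on a compact set and \(A < 0\) on \(\{B = 0\}\), then \(A - MB < 0\) for all large \(M\).

\begin{lemma} \label{lem: backstepping}
For every \(k = 1, \dots, n\), there is a smooth function \(\Phi_k \colon E_k \setminus \{0\} \to (0, \infty)\) of degree \(\alpha(2k-1)\) that satisfies at each point at least one of the following:
\begin{enumerate}
\item[\textup{(A)}] \(\cT_k \Phi_k < 0\);
\item[\textup{(B)}] \(\nabla_k \Phi_k \neq 0\) and \(\nabla_k^2 \Phi_k\) has a negative eigenvalue.
\end{enumerate}
\end{lemma}

\begin{proof}
We use downward induction. Note that both properties are invariant under the dilations. The function \(\Phi_n(z) := \|z_n\|^\alpha\) satisfies (B) everywhere. Suppose that \(\Phi_k\) has been constructed for some \(k \geq 2\). We write the points of \(E_{k-1}\) as \((w, z)\) with \(w \in \bR^{d_{k-1}}\) and \(z \in E_k\). The variable \(w\) has degree \(m := 2k - 3\), and so has
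\[
N := \Phi_k^{m/(\alpha(2k-1))}.
\]
The set \(\Sigma := \{N = 1\} \subset E_k\) is compact, and \(\nabla N\) is a positive multiple of \(\nabla \Phi_k\).

\emph{Step 1: A target for \(w\).} By the induction hypothesis, \(\cT_k N < 0\) wherever \(\nabla_k N = 0\). Hence, for some \(M > 0\), we have \(\cT_k N - M\|\nabla_k N\|^2/L < 0\) on \(\Sigma\). Define a continuous map on \(\Sigma\) by
\[
\kappa_0 := -M \|\nabla_k N\|\, v_k\big(\nabla_k N/\|\nabla_k N\|\big),
\]
with \(\kappa_0 := 0\) where \(\nabla_k N = 0\). By \eqref{eq: h negative}, \(h_k(\nabla_k N, \kappa_0) + \cT_k N < 0\) on \(\Sigma\). This remains true if \(\kappa_0\) is replaced by a polynomial map \(\kappa_1\) that is close enough to it on \(\Sigma\). The map
\[
\kappa(z) := N(z)\, \kappa_1\big(\delta_{N(z)^{-1/m}} z\big)
\]
is smooth on \(E_k \setminus \{0\}\), has degree \(m\) and equals \(\kappa_1\) on \(\Sigma\). By compactness, there is a \(\vartheta > 0\) such that
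\begin{equation} \label{eq: robust}
h_k(q_k, w) + \sum_{j = k+1}^n h_j(q_j, z_{j-1}) < 0 \quad \text{if } z \in \Sigma,\ \|w - \kappa(z)\| \leq \vartheta,\ \|q - \nabla N(z)\| \leq \vartheta.
\end{equation}

\emph{Step 2: The construction for \(z \neq 0\).} For \(\eta > 0\), let
\[
\Psi(w, z) := N(z)^\alpha + \eta \Big( \|w - \kappa(z)\|^2 + (1 - \alpha) \vartheta^2 N(z)^2 \Big)^{\alpha/2}, \qquad z \neq 0.
\]
This function is smooth, positive and of degree \(\alpha m\). On the compact set \(\{z \in \Sigma, \|w - \kappa(z)\| \leq \vartheta\}\) we have \(\alpha^{-1} \nabla_z \Psi = \nabla N + O(\eta)\). We fix \(\eta\) so small that the error is at most \(\vartheta\). Then \eqref{eq: robust} shows that \(\cT_{k-1} \Psi < 0\) on this set.

For \(z \in \Sigma\) we can write \(\Psi(w,z) = 1 + \eta \varphi(\|w - \kappa(z)\|)\), where \(\varphi(s) := (s^2 + (1 - \alpha)\vartheta^2)^{\alpha/2}\). For \(s > \vartheta\), we have \(\varphi'(s) > 0\) and
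\[
\varphi''(s) = \alpha (1 - \alpha) \big(s^2 + (1 - \alpha)\vartheta^2\big)^{\alpha/2 - 2} (\vartheta^2 - s^2) < 0.
\]
Thus \(\Psi\) satisfies (B), with \(k - 1\) in place of \(k\), if \(z \in \Sigma\) and \(\|w - \kappa(z)\| > \vartheta\). By homogeneity, \(\Psi\) satisfies (A) or (B) at every point with \(z \neq 0\).

\emph{Step 3: Extension to \(z = 0\).} Take a smooth \(\chi \colon \bR \to [0,1]\) with \(\chi = 1\) on \((-\infty, 1]\) and \(\chi = 0\) on \([2, \infty)\). For \(R > 0\), set
\[
\Phi_{k-1}(w,z) := \eta \|w\|^\alpha + \chi\Big( \frac{\|w\|}{R N(z)} \Big) \big( \Psi(w,z) - \eta \|w\|^\alpha \big), \qquad \Phi_{k-1}(w, 0) := \eta\|w\|^\alpha.
\]
With \(N(0) := 0\), this function equals \(\Psi\) on the open set \(\{\|w\| < RN\}\) and \(\eta \|w\|^\alpha\) on the open set \(\{\|w\| > 2RN\}\). So it satisfies (A) or (B) on these sets, and on \(E_{k-1} \setminus \{0\}\) it is smooth, positive and of degree \(\alpha m\).

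It remains to consider \(z \in \Sigma\) and \(R \leq \|w\| \leq 2R\). Notice that \((\Psi - 1)/\eta\) is the \(\alpha\)-th power of the norm of \((w - \kappa(z), \sqrt{1 - \alpha}\, \vartheta)\), which is a bounded translate of \((w, 0)\). By the mean value theorem, for \(i = 0, 1, 2\), the \(w\)-derivatives of order \(i\) of \(\Psi - 1 - \eta\|w\|^\alpha\) are \(O(R^{\alpha - 1 - i})\) as \(R \to \infty\), uniformly in this region. Hence, those of \(\Phi_{k-1} - \eta\|w\|^\alpha\) are \(O(R^{-i})\). On the other hand, the first and second derivatives of \(\eta\|w\|^\alpha\) in the direction \(\hat w\) are
\[
\eta \alpha \|w\|^{\alpha - 1} \geq \eta\alpha (2R)^{\alpha - 1}, \qquad -\eta \alpha (1 - \alpha) \|w\|^{\alpha - 2} \leq -\eta\alpha(1 - \alpha)(2R)^{\alpha - 2}.
\]
As \(\alpha > 0\), these terms dominate for large \(R\), and (B) follows.
\end{proof}

\begin{lemma}[Lyapunov Function] \label{lem: Lyapunov}
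There are a smooth function \(\Phi \colon \bR^d \setminus \{0\} \to (0, \infty)\) of degree \(\alpha\), a continuous map \(\Gamma \colon \bR^d \setminus \{0\} \to \mathbb{S}^{d_1}_+\) with \(\Gamma \leq I/L\), and a constant \(c > 0\) such that
\[
\tr \big[ \Gamma \nabla_1^2 \Phi \big] + \cT_1 \Phi \leq -3c\, \rho^{\alpha - 2} \quad \text{on } \bR^d \setminus \{0\}.
\]
\end{lemma}

\begin{proof}
Let \(\Lambda \geq 0\) be the negative part of the symmetric matrix \(\nabla_1^2 \Phi_1\). It is continuous and of degree \(\alpha - 2\). So, for small \(c_0 > 0\), the map \(\Gamma_1 := c_0 \rho^{2 - \alpha} \Lambda\), which has degree zero, satisfies \(\Gamma_1 \leq I/L\). Further,
\[
\tr[\Gamma_1 \nabla_1^2 \Phi_1] = -c_0 \rho^{2 - \alpha} \tr[\Lambda^2],
\]
and \(\cT_1 \Phi_1 < 0\) wherever \(\Lambda = 0\), by Lemma~\ref{lem: backstepping}. Hence, for some small \(\lambda > 0\), the function \(\tr[\Gamma_1 \nabla_1^2 \Phi_1] + \lambda \cT_1 \Phi_1\) is negative on \(\{\rho = 1\}\), and by homogeneity on \(\bR^d \setminus \{0\}\). The map \(Jz := (z_1, \lambda z_2, \dots, \lambda^{n-1} z_n)\) commutes with the dilations. Set \(\Phi := \Phi_1 \circ J\) and \(\Gamma := \Gamma_1 \circ J\). Since \(\nabla_j \Phi = \lambda^{j-1} (\nabla_j \Phi_1) \circ J\) and \(z_{j-1} = \lambda^{2-j} (Jz)_{j-1}\), we obtain
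\[
\tr \big[ \Gamma \nabla_1^2 \Phi \big] + \cT_1 \Phi = \big( \tr[\Gamma_1 \nabla_1^2 \Phi_1] + \lambda \cT_1 \Phi_1 \big) \circ J.
\]
This function is continuous, negative and of degree \(\alpha - 2\), which gives the claim.
\end{proof}

We put \(\Phi(0) := 0\). From now on, \(C\) is a constant that may change from line to line. By homogeneity,
\begin{equation} \label{eq: Phi bounds}
\rho^\alpha / C \leq \Phi \leq C \rho^\alpha, \qquad \|\nabla_j \Phi\| \leq C \rho^{\alpha - 2j + 1}, \qquad \|\nabla_1^2 \Phi\| \leq C \rho^{\alpha - 2}.
\end{equation}

Let \(K\) be a compact subset of \(U\), or let \(K = U = \bR^d\). Denote by \(K_\delta\) the closed Euclidean \(\delta\)-neighborhood of \(K\). In the first case we fix a \(\delta > 0\) with \(K_{2\delta} \subset U\), and in the second we set \(\delta := \infty\). Write \(\sigma := \sqrt{a}\). The next lemma provides the drift and the volatility of the pursuing process.

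\begin{lemma} \label{lem: feedback}
There are an \(r_0 \in (0, 1/2]\) and continuous maps \(\beta\) and \(\gamma\) on
\[
D := \big\{ (g, x, y) \in G \times K_\delta \times \bR^d \colon 0 < \rho(x - y) \leq r_0 \big\},
\]
with values in \(\bR^d\) and \(\bR^{d_1 \times 2d_1}\), such that \((\beta, \gamma\gamma^*) \in \Theta(y)\), the matrix \(\Delta := (\sigma(g,x), 0) - \gamma\) is bounded on \(D\), and
\begin{equation} \label{eq: generator}
\la \nabla \Phi(x - y), b(f,g,x) - \beta \ra + \tfrac12 \tr \big[ \Delta \Delta^* \nabla_1^2 \Phi(x - y) \big] \leq -2c\, \rho(x - y)^{\alpha - 2}
\end{equation}
for all \(f \in F\) and \((g,x,y) \in D\).
\end{lemma}

\begin{proof}
Let \(r_0 \leq \min\{1/2, \delta/\sqrt{n}\}\), so that all points at Kolmogorov distance at most \(r_0\) from a point of \(K_\delta\) lie in \(U\). For \((g,x,y) \in D\), write
\[
z := x - y, \qquad r := \rho(z), \qquad p := (0, \nabla_2 \Phi(z), \dots, \nabla_n \Phi(z)).
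\]

\emph{Step 1: The increment of the Hamiltonian.} Set \(x^{(1)} := x\) and, for \(k = 2, \dots, n\),
\[
x^{(k)} := x^{(k-1)} + \|z_{k-1}\|\, \iota_{k-1} v_k(\hat p_k),
\]
with \(x^{(k)} := x^{(k-1)}\) if \(p_k = 0\). Each block is changed at most once. Thus \(\rho(x^{(k)} - x) \leq r\), so \(x^{(k)} \in U\), and also \(\rho(x^{(k)} - x^{(k-1)}) \leq r\) and \(\rho(x^{(n)} - y) \leq 2r\). Parts (iii) and (ii) of Condition~\ref{cond: main} give
\begin{align*}
H(g, x^{(k-1)}, p) - H(g, x^{(k)}, p) &\leq -\|p_k\| \|z_{k-1}\|/L + \err(p, r), \\
H(g, x^{(n)}, p) - H(g, y, p) &\leq L \sum_{k \colon p_k \neq 0} \|p_k\| \big\| z_{k-1} + \|z_{k-1}\| v_k(\hat p_k) \big\| + \err(p, 2r).
\end{align*}
By \eqref{eq: Phi bounds}, \(\err(p, r) \leq \err(p, 2r) \leq C \mu(2r) r^{\alpha - 2}\). Adding up, we find
\begin{equation} \label{eq: H increment}
H(g,x,p) - H(g,y,p) \leq \cT_1 \Phi(z) + C \mu(2r) r^{\alpha - 2}.
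\end{equation}

\emph{Step 2: The drift.} Let \(\lambda := \C(1 + \|y\|^2)\), and let \(\beta\) be the metric projection of \(\lambda p\) onto \(\conv b(F, g, y)\). This compact convex set depends continuously on \((g,y)\) in the Hausdorff metric, so \(\beta\) is continuous. Since \(\Theta(y)\) is convex, \((\beta, a(g,y)) \in \Theta(y)\). The point \(\beta\) maximizes \(2\lambda \la p, \cdot\, \ra - \|\cdot\|^2\) over a set on which \(\|\cdot\|^2 \leq \lambda\), whence \(\la p, \beta \ra \geq H(g,y,p) - 1/2\). Moreover, \(\|b_1(f,g,x) - \beta_1\| \leq L\) by Condition~\ref{cond: main}~(i), and \(\la p, b(f,g,x) \ra \leq H(g,x,p)\). Together with \eqref{eq: Phi bounds} and \eqref{eq: H increment}, this yields
\begin{equation} \label{eq: drift}
\la \nabla \Phi(z), b(f,g,x) - \beta \ra \leq \cT_1 \Phi(z) + C \mu(2r) r^{\alpha - 2} + C r^{\alpha - 1} + \tfrac12.
\end{equation}

\emph{Step 3: The volatility.} As \(0 \leq \Gamma(z) \leq I/L \leq a(g,x)\), the symmetric matrix
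\[
S := I - \sigma(g,x)^{-1} \Gamma(z) \sigma(g,x)^{-1}
\]
satisfies \(0 \leq S \leq I\). Let \(O := (S, \sqrt{I - S^2}) \in \bR^{d_1 \times 2d_1}\) and \(\gamma := \sigma(g,y) O\). Then \(\gamma\) is continuous, \(OO^* = I\) and \(\gamma\gamma^* = a(g,y)\). For \(\Delta_0 := (\sigma(g,x), 0) - \sigma(g,x) O\), we compute
\[
\Delta_0 \Delta_0^* = \sigma(g,x) \big( (I - S)^2 + I - S^2 \big) \sigma(g,x) = 2\Gamma(z).
\]
Further,
\[
\|\Delta - \Delta_0\| \leq \|\sigma(g,x) - \sigma(g,y)\| \leq \|a(g,x) - a(g,y)\|^{1/2} \leq \sqrt{\mu(r)}.
\]
Hence \(\Delta\) is bounded and
\begin{equation} \label{eq: vola}
\tfrac12 \tr \big[ \Delta\Delta^* \nabla_1^2 \Phi(z) \big] \leq \tr \big[ \Gamma(z) \nabla_1^2 \Phi(z) \big] + C \sqrt{\mu(r)}\, r^{\alpha - 2}.
\end{equation}
The error terms in \eqref{eq: drift} and \eqref{eq: vola} are \(o(r^{\alpha - 2})\) as \(r \to 0\). So \eqref{eq: generator} follows from Lemma~\ref{lem: Lyapunov} once \(r_0\) is small enough.
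\end{proof}

The maps \(\beta\) and \(\gamma\) are merely continuous, and they are not defined on the diagonal. We therefore construct approximate couplings and pass to the limit with the following standard stability result.

\begin{lemma} \label{lem: stability}
Let \(Y^m\), \(m \in \mathbb{N}\), be It\^o processes with \(Y^m_0 = y\) and differential characteristics \((\beta^m, c^m)\). Suppose that \(\|\beta^m\|^2 + \|c^m\| \leq C(1 + \|Y^m\|^2)\), with \(C\) independent of \(m\), and that for each \(M > 0\) there are numbers \(\eps_m \to 0\) such that \(\dist((\beta^m, c^m), \Theta(Y^m)) \leq \eps_m\) a.e.\ on \(\{\|Y^m\| \leq M\}\). Then the laws of the \(Y^m\) are tight and all limit points belong to \(\cR(y)\).
\end{lemma}

\begin{proof}
Set \(B^m := \int_0^\cdot \beta^m_s\, ds\) and \(A^m := \int_0^\cdot c^m_s\, ds\). By the Burkholder--Davis--Gundy and Gronwall inequalities, all moments of \(\sup_{s \leq t} \|Y^m_s\|\) are bounded in \(m\). Kolmogorov's criterion shows that \((Y^m, B^m, A^m)\) is tight. Let \((Y, B, A)\) be a limit in law. By uniform integrability, \(Y - B\) is a square integrable martingale with quadratic variation \(A\) in the filtration of \((Y,B,A)\).

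For a linear functional \(\ell\), the function \(s_\ell(x) := \max_{\Theta(x)} \ell\) is continuous. Therefore, the hypothesis gives in the limit that a.s.
\[
\ell(B_t - B_s, A_t - A_s) \leq \int_s^t s_\ell(Y_u)\, du, \qquad s \leq t,
\]
simultaneously for all \(\ell\) in a countable dense set. As \(\Theta\) has compact convex values, \((B,A)\) is absolutely continuous with derivative in \(\Theta(Y)\). Passing to the filtration of \(Y\) replaces this derivative by its optional projection, which again lies in \(\Theta(Y)\) by convexity.
\end{proof}

We now construct the coupling. In view of Theorem~\ref{thm: plane}, we allow it to begin at a stopping time.

\begin{proposition}[Coupling] \label{prop: coupling}
There is a constant \(C\) with the following property. Let \(X\) and \(\overline{Y}\) be It\^o processes on a common stochastic basis with probability measure \(P\), starting at points \(x\) and \(y\). Let \(\zeta\) be a stopping time that is bounded by a constant \(s\), and suppose that \(X\) is admissible and that \(\overline{Y}\) is admissible on \([0, \zeta]\). Then, for every \(t > 0\), there is a probability measure \(\Pi\) on \(\Omega \times \Omega\) whose first marginal is the law of \(X\), whose second marginal belongs to \(\cR(y)\), and which satisfies
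\begin{equation} \label{eq: coupling}
\Pi \big( \theta_{s + t}(\omega) \neq \theta_{s+t}(\omega') \big) \leq P(X_\zeta \notin K) + \frac{C}{(t \wedge 1)^{\alpha/2}}\, E \big[ \rho(X_\zeta - \overline{Y}_\zeta)^\alpha \big].
\end{equation}
\end{proposition}

\begin{proof}
By Remark~\ref{rem: repr}, after extending the basis, there are predictable processes \(f, g\) and a \(2d_1\)-dimensional Brownian motion \(W\) such that
\[
dX_u = b(f_u, g_u, X_u)\, du + \iota_1 (\sigma(g_u, X_u), 0)\, dW_u.
\]
Set \(R := r_0 \sqrt{t \wedge 1}\) and \(\mathsf{m} := E[\rho(X_\zeta - \overline{Y}_\zeta)^\alpha]\), and let \(\eps \in (0, R)\).

\emph{Step 1: The pursuit.} On the closed set \(D_\eps := \{(g,x',y') \in D \colon \rho(x' - y') \geq \eps\}\), the maps \(\nabla\Phi\), \(\nabla_1^2 \Phi\) and \(\Delta\) appearing in \eqref{eq: generator} are bounded. Tietze's theorem and a partition of unity provide locally Lipschitz maps on \(G \times \bR^d \times \bR^d\) that approximate \(\beta\) and \(\gamma\) uniformly on \(D_\eps\). We choose such maps \(\beta^\eps\) and \(\gamma^\eps\) so close that the error is at most \(\eps\) and that \eqref{eq: generator} holds for them on \(D_\eps\) with \(c\) in place of \(2c\).

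Let \(Y := \overline{Y}\) on \([0, \zeta]\). After \(\zeta\), let \(Y\) be the strong solution to
\[
dY_u = \beta^\eps(g_u, X_u, Y_u)\, du + \iota_1 \gamma^\eps(g_u, X_u, Y_u)\, dW_u
\]
up to the following stopping time \(\tau\). With \(Z := X - Y\), we set \(\tau := \zeta\) on \(\{X_\zeta \notin K\}\), and otherwise
\[
\tau := \inf \big\{ u \geq \zeta \colon \rho(Z_u) \notin (\eps, R) \text{ or } \|X_u - X_\zeta\| \geq \delta \big\}.
\]
The solution cannot explode before \(\tau\), since \(Z\) stays bounded. For \(\zeta \leq u < \tau\), we have \((g_u, X_u, Y_u) \in D_\eps\) and \(\rho(Z_u)^{\alpha - 2} \geq R^{\alpha - 2}\). We apply It\^o's formula to \(\Phi(Z)\) between \(\zeta\) and \(\tau \wedge u\), for \(u \geq s\). The stochastic integral has a bounded integrand, and letting \(u \to \infty\) we see that \(\tau\) is a.s.\ finite and that
\[
E \big[ \Phi(Z_\tau) \big] + c R^{\alpha - 2} E[\tau - \zeta] \leq E \big[ \Phi(Z_\zeta) \big] \leq C \mathsf{m}.
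\]
Using \eqref{eq: Phi bounds} and \(R^2 \leq t\), we deduce that
\[
P(\rho(Z_\tau) \geq R) \leq C \mathsf{m} R^{-\alpha}, \qquad P(\tau - \zeta > t) \leq C \mathsf{m} R^{2 - \alpha}/t \leq C \mathsf{m} R^{-\alpha}.
\]
If \(K\) is compact, then \(b\) and \(a\) are bounded on \(K_\delta\), and It\^o's formula for \(\|X - X_\zeta\|^2\) yields
\[
P(\|X_\tau - X_\zeta\| \geq \delta) \leq C E[\tau - \zeta] \leq C \mathsf{m} R^{-\alpha}.
\]
If \(K = \bR^d\), this event is empty. Altogether, with \(C\) independent of \(\eps\),
\begin{equation} \label{eq: success}
P\big(\tau \leq s + t,\ \rho(Z_\tau) \leq \eps\big) \geq 1 - P(X_\zeta \notin K) - C \mathsf{m} R^{-\alpha}.
\end{equation}

\emph{Step 2: Continuation after \(\tau\).} On \(\{\rho(Z_\tau) \leq \eps\}\), we set \(Y_u := X_u - Z_\tau\) for \(u \geq \tau\). On the complement, we continue \(Y\) as the solution to an SDE driven by the first \(d_1\) coordinates of \(W\), whose coefficients are locally Lipschitz and uniformly \(\eps\)-close to \(b(f^0, g^0, \cdot\,)\) and \(\sigma(g^0, \cdot\,)\) for a fixed pair \((f^0, g^0)\). This solution is global by linear growth. Call the resulting process \(Y^\eps\).

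Its differential characteristics lie in \(\Theta(Y^\eps)\) before \(\zeta\). After \(\tau\) and on \(\{\rho(Z_\tau) \leq \eps\}\), they lie in \(\Theta(Y^\eps + Z_\tau)\), where \(\|Z_\tau\| \leq \sqrt{n}\, \eps\). At all other times their distance to \(\Theta(Y^\eps)\) is at most \(C\eps(1 + \|Y^\eps\|)\). Since \(b\) and \(a\) are uniformly continuous on compact sets and satisfy the growth bound, Lemma~\ref{lem: stability} applies along any sequence \(\eps \to 0\).

\emph{Step 3: The limit.} Along a subsequence, the laws of \((X, Y^\eps)\) converge to a measure \(\Pi\) with the required marginals. For \(\eta > 0\), the set
\[
\Big\{ (\omega, \omega') \colon \sup_{u \geq s + t} \|\omega(u) - \omega'(u)\| \leq \eta \Big\}
\]
is closed, and it contains \((X, Y^\eps)\) on the event in \eqref{eq: success} as soon as \(\sqrt{n}\,\eps \leq \eta\). By the Portmanteau theorem, its \(\Pi\)-measure is at least the right hand side of \eqref{eq: success}. Letting \(\eta \to 0\) proves \eqref{eq: coupling}.
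\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
In case (a), \(K\) is a finite union of compact sets, each of which lies in an open set where Condition~\ref{cond: main} holds. We use Proposition~\ref{prop: coupling} for one of these sets that contains \(x\), and take the largest of the finitely many constants. In case (b), we use it with \(K = U = \bR^d\). In both cases we apply it to the coordinate process under \(P\), with \(\zeta = s = 0\) and \(\overline{Y} \equiv y\). By \eqref{eq: coupling}, the second marginal \(Q\) of \(\Pi\) satisfies \eqref{eq: TV}.

Upper semianalytic functions are universally measurable, so
\[
E^P[\psi(X_t)] - T_t(\psi)(y) \leq E^P[\psi(X_t)] - E^Q[\psi(X_t)] \leq C \osc(\psi) \Big( \frac{\rho(x-y)}{\sqrt{t \wedge 1}} \Big)^{\alpha}.
\]
Taking the supremum over \(P \in \cR(x)\) and exchanging \(x\) and \(y\), we obtain \eqref{eq: Holder}.
\end{proof}

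\section{Proof of Theorem \ref{thm: plane}} \label{sec: plane}
The model satisfies Condition~\ref{cond: basic}, and it is clear that (a) implies (b).

\emph{(b) implies (c).} Suppose that \(\ob\) equals a constant \(c\) on an open interval \(J\), and let \(w \in J\). Since \(G\) is bounded, there is a \(t > 0\) such that \(X^1\) stays in \(J\) during \([0,t]\) with probability at least \(3/4\), under every \(P \in \cR(w, x_2)\) and for every \(x_2\). On this event \(X^2_t \leq x_2 + ct\), with equality under the control \(f \equiv 1\). For the upper semicontinuous function \(\psi := \1_{\{x_2 \geq ct\}}\), it follows that
\[
T_t(\psi)(w, 0) \geq 3/4, \qquad T_t(\psi)(w, x_2) \leq 1/4 \quad \text{for all } x_2 < 0.
\]
So (b) fails. If \(\ub = c\) on \(J\), we argue in the same way with \(f \equiv 0\) and \(\1_{\{x_2 \leq ct\}}\).

\emph{(c) implies (a).} By (c), the open sets \(\{\ub' \neq 0\}\) and \(\{\ob' \neq 0\}\) are dense, and so is their intersection \(\mathcal{O}\). We have \(H = p_2 \ob(x_1)\) for \(p_2 \geq 0\) and \(H = p_2 \ub(x_1)\) for \(p_2 \leq 0\). Hence, for \(w \in \mathcal{O}\) and a small open interval \(J \ni w\), Condition~\ref{cond: main} holds on \(J \times \bR\) with
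\[
v_2(1) := \sgn \ob'(w), \qquad v_2(-1) := -\sgn \ub'(w).
\]

Fix \(x^0 \in \bR^2\), \(t > 0\), \(\alpha \in (0,1)\) and \(\eta > 0\). Let \(\underline{a} > 0\) be the minimum of \(a\), and let \(C_0\) be the maximum of \(|b_1|/a\). Under any \(P \in \cR(x)\), the process \(X^1 - x_1\), run on the clock \(q\) of its quadratic variation, differs by at most \(C_0 q\) from a Brownian motion \(B\). Thus \(X^1\) hits a point \(w\) by time \(t/2\) whenever
\[
\min \Big\{ \sup_{q \leq \underline{a} t/2} (B_q - C_0 q),\ \sup_{q \leq \underline{a} t/2} (-B_q - C_0 q) \Big\} \geq |w - x_1|.
\]
The left hand side is a.s.\ positive and its law does not depend on \(P\). So there is a \(\delta_0 \in (0,1)\) such that this event has probability at least \(1 - \eta\) if \(|w - x_1| \leq 2\delta_0\).

Choose \(w \in \mathcal{O}\) with \(|w - x^0_1| \leq \delta_0\), and let \(\zeta\) be the minimum of \(t/2\) and the first time at which \(X^1 = w\). By the moment bounds that follow from linear growth, we can take \(M\) so large that \(K := \{w\} \times [-M, M]\) satisfies
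\[
P(X_\zeta \notin K) \leq 2\eta \quad \text{for all } P \in \cR(x) \text{ and } \|x - x^0\| \leq \delta_0.
\]
Now let \(x\) and \(y\) be within distance \(\delta_0\) of \(x^0\), let \(P \in \cR(x)\), and let \(f, g\) be as in Remark~\ref{rem: repr}. The process
\[
\overline{Y}^1 := X^1 + y_1 - x_1, \qquad \overline{Y}^2 := y_2 + \int_0^\cdot \Big( (1 - f_u)\, \ub\big(\overline{Y}^1_u\big) + f_u\, \ob\big(\overline{Y}^1_u\big) \Big)\, du
\]
is admissible. As \(\ub\) and \(\ob\) are Lipschitz continuous, \(\|X_\zeta - \overline{Y}_\zeta\| \leq C\|x - y\|\). Proposition~\ref{prop: coupling}, with \(t/2\) in place of both \(s\) and \(t\), yields
\[
E^P[\psi(X_t)] - T_t(\psi)(y) \leq \osc(\psi) \big( 2\eta + C\|x - y\|^{\alpha/3} \big),
\]
where \(C\) does not depend on \(x\), \(y\) or \(P\). Taking the supremum over \(P\) and exchanging \(x\) and \(y\), we conclude that
\[
\limsup_{y \to x^0} |T_t(\psi)(y) - T_t(\psi)(x^0)| \leq 2\eta \osc(\psi).
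\]
Since \(\eta\) was arbitrary, (a) follows. \qed

\end{document}
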